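# A Note on Semivariance in Discrete Time: Exact Conditions for Attainability

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin, Markowitz and Zhou (2006) proved that a feasible single-period mean–semivariance problem always has an optimal solution. We determine when this remains true over finitely many periods, with unconstrained trading and arbitrarily dependent returns. Under a square-integrability condition, the optimum is missed if and only if the Sortino ratio of zero-cost strategies is unbounded and the associated below-target problem has solutions, all with mean below the required one. This can happen in an arbitrage-free two-period market with bounded returns. It never happens when returns are driven by finitely many observable regimes, whether or not there is arbitrage. We then show, with no moment condition on returns, that all feasible mean–risk problems with a lower semi-continuous risk measure respecting the convex order are attained if and only if the best gain–loss ratio is attained. Finite-regime markets with integrable returns have this property.

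KEY WORDS: discrete time, semivariance, attainability, Sortino ratio, gain–loss ratio, regime switching, convex order

## 1 Introduction

Markowitz (1959) proposed semivariance as a measure of risk that does not charge the investor for doing better than expected. The resulting portfolio problem need not have a solution. In the continuous-time model of Jin, Yan and Zhou (2005) the infimum is missed except in a trivial case. In a single period with finite variances, Jin, Markowitz and Zhou (2006, Theorem 4.1) showed that it is reached whenever the problem is feasible, even if the market allows arbitrage.

The one-period theory has since been developed for deviation measures (Rockafellar, Uryasev and Zabarankin 2006), coherent risk measures (Herdegen and Khan 2022) and general utility–risk pairs (Baggiani, Herdegen and Khan 2025). For several periods, Strub, Li, Cui and Gao (2019) solve a mean–CVaR model, and Černý, Ruf and Schweizer (2025) solve the monotone mean–variance problem for independent returns. Rásonyi and Stettner (2005) prove existence for expected utility under no-arbitrage, growth and finiteness conditions. Results of this last kind can be applied to a Lagrangian of the mean–semivariance problem, but they do not say whether some multiplier produces the required mean. We know of no necessary and sufficient condition for attainability in a general discrete-time market.

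This paper supplies such conditions for any finite horizon, any finite number of securities and all strategies with integrable terminal wealth. We assume neither a riskless security nor the absence of arbitrage. There are three results.

1. For unconstrained trading and under a square-integrability assumption, Theorem 4.1 characterizes the mean–semivariance problems that have no solution. The theorem of Jin, Markowitz and Zhou follows as the one-period case.
2. For unconstrained trading, Theorem 5.1 shows that a single problem governs all lower semi-continuous risk measures that respect the convex order. All of them are attained exactly when the best gain–loss ratio of Bernardo and Ledoit (2000) is attained. Biagini and Pınar (2013) showed that the latter may fail.
3. If returns are integrable and driven by finitely many observable regimes, all these problems are attained when feasible (Theorem 5.2). Closed convex portfolio constraints may be added if no security is redundant. For semivariance, "finitely many" cannot be relaxed to "countably many" (Example 4.1).

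The one-period proof rests on coercivity in a finite-dimensional space. With several periods, a minimizing sequence may place ever larger positions on ever rarer events, so that part of its mean disappears in the limit. Our arguments decide when that part can be restored without raising the risk.

Section 2 sets up the models and Section 3 contains four lemmas. Section 4 treats semivariance, and Section 5 treats general risk measures.

## 2 Models

There are $n\ge2$ securities and $T$ periods. Information is described by a filtration $(\mathcal F_t)_{t=0}^T$ on $(\Omega,\mathcal F,P)$, with $\mathcal F_0$ trivial and $\mathcal F_T=\mathcal F$. The total returns in period $t$ form an $\mathcal F_t$-measurable vector $\xi_t=(\xi_t^1,\dots,\xi_t^n)'$. We write $x^\pm=\max(\pm x,0)$, $\mathbf 1=(1,\dots,1)'$ and $E[V;B]=E[V1_B]$.

A *strategy* with budget $a$ is a sequence of $\mathcal F_{t-1}$-measurable vectors $\pi_t$ of invested amounts such that
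$$X_0=a,\qquad \mathbf 1'\pi_t=X_{t-1},\qquad X_t=\pi_t'\xi_t,\qquad t=1,\dots,T.$$
Eliminating the first coordinate of each $\pi_t$ gives
$$X_T=aN+\sum_{t=1}^T h_t'Y_t,\qquad N=\prod_{t=1}^T\xi_t^1,\qquad Y_t=(\xi_t^i-\xi_t^1)_{i=2}^n\prod_{u>t}\xi_u^1,\tag{1}$$
where $h_t=(\pi_t^2,\dots,\pi_t^n)'$ is an arbitrary $\mathcal F_{t-1}$-measurable vector. Let $K$ be the linear space of all sums $\sum_t h_t'Y_t$, and put
$$K^1=K\cap L^1,\qquad \mathcal X(a)=(aN+K)\cap L^1.$$
An *integrable arbitrage* is a nonzero $G\in K^1$ with $G\ge0$.

The mean–semivariance problem is
$$\text{minimize } E[(X-EX)^-]^2\quad\text{subject to } X\in\mathcal X(a),\ EX=z.\tag{2}$$
A problem is *feasible* if its objective is finite at some point satisfying the constraints. We compare (2) with the below-target problem whose target is $z$:
$$\text{minimize } E[(X-z)^-]^2\quad\text{subject to } X\in\mathcal X(a).\tag{3}$$
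Define
$$\kappa=\inf\{\|G^-\|_2: G\in K^1,\ EG=1\},\qquad \inf\emptyset=+\infty.$$
Thus $\kappa=0$ means that the Sortino ratio $EG/\|G^-\|_2$ is unbounded on $K^1$.

The following assumptions are in force only where they are named.

**Assumption (A)** $N$ and $Y_1,\dots,Y_T$ are square-integrable.

**Assumption (R)** The returns are integrable. There is an adapted process $\theta_0,\dots,\theta_T$ with values in a finite set such that, for each $t$, the conditional law of $(\xi_t,\theta_t)$ given $\mathcal F_{t-1}$ depends only on $\theta_{t-1}$.

For $T=1$, (A) says that the returns have finite variances, and it implies (R). Assumption (R) also covers integrable returns that are independent of the past, observable Markov regime switching, and finite scenario trees.

## 3 Four Lemmas

The first three lemmas adapt known facts to representation (1), in which $Y_t$ need not be $\mathcal F_t$-measurable. The first is a form of the closedness lemma of Stricker (1990) and Schachermayer (1992).

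**Lemma 3.1** *$K$ is closed under convergence in probability.*

*Proof.* Let $\mathcal H\subset\mathcal F$ be a $\sigma$-field, and let $M$ be a closed linear space of random variables that is stable under multiplication by $\mathcal H$-measurable variables. We show that, for any random variable $Y$, the space
$$M'=\{U+hY: U\in M,\ h\text{ is }\mathcal H\text{-measurable}\}$$
is closed. The lemma follows by starting from $\{0\}$ and adjoining the coordinates of $Y_T,Y_{T-1},\dots,Y_1$ one at a time, with $\mathcal H=\mathcal F_{t-1}$ for those of $Y_t$.

Put $d=\operatorname{ess\,inf}_{U\in M}E[|Y-U|\wedge1\mid\mathcal H]$. This family is directed downward, so $d$ is the decreasing limit along some sequence $U_j\in M$. With $B=\{d=0\}$ we have $1_BU_j\to1_BY$ in probability, so $1_BY\in M$. Every element of $M'$ can therefore be written as $U+hY$ with $h=0$ on $B$.

On $\{h\ne0\}$ we have $|U+hY|\wedge1\ge(|h|\wedge1)(|Y+U/h|\wedge1)$. Hence
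$$E[|U+hY|\wedge1]\ge E[(|h|\wedge1)d].$$
Suppose that $U_k+h_kY$ converges in probability, with $h_k=0$ on $B$. Applying the inequality to differences shows that $(h_k)$ is Cauchy in probability. Then $(U_k)$ converges too, and the limit of $U_k+h_kY$ lies in $M'$. $\square$

Call $Z\ge0$ a *pricing density* if $ZN$ and all $ZY_t$ are integrable and $E[ZY_t\mid\mathcal F_{t-1}]=0$ for every $t$. The next proof is the localization argument for discrete-time local martingales; see Jacod and Shiryaev (1998).

**Lemma 3.2** *If $Z$ is a pricing density, $X\in aN+K$ and $E[ZX^-]<\infty$, then $E[ZX]=aE[ZN]$.*

*Proof.* Write $X$ as in (1), and set
$$M_u=aE[ZN\mid\mathcal F_u]+\sum_{t\le u}h_t'E[ZY_t\mid\mathcal F_u].$$
Then $M_T=ZX$. Suppose that $M_{u+1}=E[ZX\mid\mathcal F_{u+1}]$. The event $B_j=\{|h_t|\le j\text{ for all }t\le u+1\}$ belongs to $\mathcal F_u$, and $1_{B_j}M_{u+1}$ is integrable. Since $E[ZY_{u+1}\mid\mathcal F_u]=0$, its conditional expectation given $\mathcal F_u$ is $1_{B_j}M_u$. The tower property holds for variables with integrable negative part, so letting $j\to\infty$ gives $M_u=E[ZX\mid\mathcal F_u]$. The case $u=0$ is the assertion. $\square$

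The following duality is essentially Lemma 2.2 of Rokhlin (2008); see also Rokhlin and Schachermayer (2006).

**Lemma 3.3** *Under (A), $\kappa>0$ if and only if there is a pricing density $Z\in L^2$ with $Z\ge1$.*

*Proof.* Suppose that $Z$ exists. If $G\in K^1$, $EG=1$ and $G^-\in L^2$, then Lemma 3.2 gives
$$1=-E[(Z-1)G]\le\|Z-1\|_2\|G^-\|_2.$$
Hence $\kappa>0$.

Conversely, let $\kappa>0$. On $K\cap L^2$ we have $-EG\le\kappa^{-1}\|G^+\|_2$, and the right side is sublinear on $L^2$. By the Hahn–Banach theorem, $G\mapsto-EG$ extends to a functional $V\mapsto E[\Lambda V]$, with $\Lambda\in L^2$, obeying the same bound. Taking $V\le0$ shows that $\Lambda\ge0$. Thus $Z=1+\Lambda$ is orthogonal to $K\cap L^2$. By (A), this space contains the coordinates of $1_BY_t$ for all $B\in\mathcal F_{t-1}$, so $Z$ is a pricing density. $\square$

The last lemma shows that, with finitely many regimes, positions concentrated on rare events can be replaced by positions spread over whole regimes.

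**Lemma 3.4** *Assume (R). Let $G_k\in K^1$ satisfy $EG_k=\delta$ for all $k$ and $\liminf_k EG_k^-<\infty$. Then some $G\in K^1$ satisfies $EG=\delta$ and $EG^-\le\liminf_kEG_k^-$.*

*Proof.* Since $E|G_k|=\delta+2EG_k^-$, we may work with absolute values. Pass to a subsequence along which $E|G_k|$ tends to its lower limit. Regimes of probability zero are ignored.

*Step 1: removing redundant positions.* Define $\{0,1\}$-valued functions $\chi_t$ of the regime backward from $\chi_T\equiv1$. Given $\chi_t$, put
$$\eta_t=\chi_t(\theta_t)\xi_t,\qquad L_t(s)=\{x\in\mathbb R^n:x'\eta_t=0\text{ a.s. on }\{\theta_{t-1}=s\}\}.$$
Set $\chi_{t-1}(s)=0$ if $L_t(s)$ contains a vector $e_t(s)$ with $\mathbf 1'e_t(s)=1$. Otherwise set $\chi_{t-1}(s)=1$; in that case $\mathbf 1'x=0$ on $L_t(s)$.

Call a sequence of $\mathcal F_{t-1}$-measurable vectors $y_t$ a *reduced strategy* if, with $W_0=0$ and $W_t=y_t'\eta_t$,
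$$\chi_{t-1}(\theta_{t-1})\,\mathbf 1'y_t=W_{t-1},\qquad t=1,\dots,T.\tag{4}$$
If $\pi$ has budget zero and wealth $X_t$, the orthogonal projections $y_t$ of $\pi_t$ onto $L_t(\theta_{t-1})^\perp$ form a reduced strategy with $W_t=\chi_t(\theta_t)X_t$.

Conversely, given a reduced strategy, define recursively $\pi_t=y_t$ where $\chi_{t-1}(\theta_{t-1})=1$, and
$$\pi_t=y_t+(X_{t-1}-\mathbf 1'y_t)\,e_t(\theta_{t-1})$$
elsewhere. By induction, $\pi$ is a strategy with budget zero and $\chi_t(\theta_t)X_t=W_t$. Hence $K$ is the set of terminal values $W_T$ of reduced strategies.

The map $x\mapsto E[|x'\eta_t|\mid\theta_{t-1}=s]$ is a norm on $L_t(s)^\perp$. By (R) and (4), there is therefore a constant $C$ such that projected strategies satisfy
$$E|y_t|\le C\,E|W_t|,\qquad E|W_{t-1}|\le\sqrt n\,E|y_t|.\tag{5}$$

*Step 2: limiting averages.* Represent $G_k$ by a projected strategy $y^k$ with values $W^k_t$. By (5), all $y_t^k$ and $W_t^k$ are bounded in $L^1$. Put
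$$A^k_{t,+}(s)=\{\theta_t=s,\ W_t^k\ge0\},\qquad A^k_{t,-}(s)=\{\theta_t=s,\ W_t^k<0\}.$$
Along a further subsequence, the finitely many limits
$$m_{t,\pm}(s)=\lim_kE[(W_t^k)^\pm;\theta_t=s],\qquad g_{t,\pm}(s)=\lim_kE[y^k_{t+1};A^k_{t,\pm}(s)]\tag{6}$$
exist, the second for $t<T$. By (4),
$$\chi_t(s)\,\mathbf 1'g_{t,\pm}(s)=\pm m_{t,\pm}(s).$$

*Step 3: construction.* We build a reduced strategy such that, for all $t$ and $s$,
$$E[W_t;\theta_t=s]=m_{t,+}(s)-m_{t,-}(s),\qquad E[|W_t|;\theta_t=s]\le m_{t,+}(s)+m_{t,-}(s).\tag{7}$$
For $t=T$, summing over $s$ then proves the lemma. For $t=0$ all terms vanish.

Suppose that (7) holds at some $t<T$. Then
$$r(s):=m_{t,+}(s)-E[W_t^+;\theta_t=s]=m_{t,-}(s)-E[W_t^-;\theta_t=s]\ge0.$$
On $\{\theta_t=s\}$ define
$$U_\pm=\frac{W_t^\pm+r(s)/P(\theta_t=s)}{m_{t,\pm}(s)}$$
if the denominator is positive, and $U_\pm=1/P(\theta_t=s)$ otherwise. In all cases
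$$U_\pm\ge0,\qquad E[U_\pm;\theta_t=s]=1,\qquad W_t=m_{t,+}(\theta_t)U_+-m_{t,-}(\theta_t)U_-.$$
Consequently
$$y_{t+1}=U_+\,g_{t,+}(\theta_t)+U_-\,g_{t,-}(\theta_t)\tag{8}$$
satisfies (4).

Fix a regime $\bar s$, and define the linear forms and seminorms
$$\ell_s(x)=E[x'\eta_{t+1}1_{\{\theta_{t+1}=\bar s\}}\mid\theta_t=s],\qquad q_s(x)=E[|x'\eta_{t+1}|1_{\{\theta_{t+1}=\bar s\}}\mid\theta_t=s].$$
By (R), (6) and (8),
$$E[W_{t+1};\theta_{t+1}=\bar s]=\sum_{s,\pm}\ell_s(g_{t,\pm}(s))=\lim_kE[W^k_{t+1};\theta_{t+1}=\bar s].$$
Sublinearity of $q_s$, followed by Jensen's inequality, gives
$$
\begin{aligned}
E[|W_{t+1}|;\theta_{t+1}=\bar s]&\le\sum_{s,\pm}q_s(g_{t,\pm}(s))\\
&\le\lim_k\sum_{s,\pm}E[q_s(y^k_{t+1});A^k_{t,\pm}(s)]=\lim_kE[|W^k_{t+1}|;\theta_{t+1}=\bar s].
\end{aligned}
$$
This is (7) at $t+1$. $\square$

## 4 Main Results

We use the theorem of Komlós (1967): every $L^1$-bounded sequence of random vectors has a subsequence whose Cesàro means converge almost surely to an integrable limit.

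**Theorem 4.1** *Assume (A), and let problem (2) be feasible. It has no optimal solution if and only if both of the following hold:*

(i) *$\kappa=0$; equivalently, no square-integrable pricing density is bounded away from zero;*

(ii) *problem (3) has optimal solutions, and every one of them has mean strictly less than $z$.*

*In that case problems (2) and (3) have the same infimum.*

*Proof.* The equivalence in (i) is Lemma 3.3. Put $F(X)=\|(X-z)^-\|_2$, a convex functional, and let $v<\infty$ be its infimum under the constraints of (2). We first note that
$$\kappa=0\quad\Longrightarrow\quad F(X)\ge v\ \text{ for all }X\in\mathcal X(a)\text{ with }EX\le z.\tag{9}$$
Indeed, take $G_k\in K^1$ with $EG_k=1$ and $\|G_k^-\|_2\to0$. Then $X+(z-EX)G_k$ has mean $z$, so
$$v\le F(X)+(z-EX)\|G_k^-\|_2\to F(X).$$

Suppose that (i) and (ii) hold. By (9), the minimum of $F$ over $\mathcal X(a)$ equals $v$. A solution of (2) would then be a solution of (3) with mean $z$, which (ii) excludes.

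Conversely, suppose that (2) has no solution. Let $(X_k)$ be a minimizing sequence. It is bounded in $L^1$, because $E|X_k-z|=2E(X_k-z)^-\le2F(X_k)$. Replacing it by Cesàro means of a subsequence, we may assume that $X_k\to X\in L^1$ almost surely. By Lemma 3.1, $X\in\mathcal X(a)$.

Fatou's lemma gives $F(X)\le v$. It also gives $EX\le z$, since the variables $(X_k-z)^-$ are bounded in $L^2$ and hence uniformly integrable. As $X$ does not solve (2), we must have $EX<z$.

To prove (i), suppose that $Z\ge1$ is a pricing density in $L^2$. By the Cauchy–Schwarz inequality, the negative parts of $(Z-1)(X_k-z)$ are uniformly integrable. Put $c=aE[ZN]-zEZ$. Lemma 3.2 and Fatou's lemma yield
$$c-(EX-z)=E[(Z-1)(X-z)]\le\liminf_kE[(Z-1)(X_k-z)]=c.$$
This contradicts $EX<z$, so (i) holds.

To prove (ii), take any $\tilde X\in\mathcal X(a)$. For small $\lambda>0$, the mean of $(1-\lambda)X+\lambda\tilde X$ is below $z$. By (9) and convexity,
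$$v\le(1-\lambda)v+\lambda F(\tilde X).$$
Hence $F(\tilde X)\ge v$, and $X$ solves (3). If some solution of (3) had mean at least $z$, a convex combination of it and $X$ would solve (2). This proves (ii). $\square$

**Theorem 4.2** *Assume (A). If the market has an integrable arbitrage, or if (R) holds, then problem (2) has an optimal solution for every $a$ and $z$ for which it is feasible.*

*Proof.* Adding a large multiple of an integrable arbitrage to a solution of (3) gives another solution, with mean above $z$. So (ii) fails whenever such an arbitrage exists.

Now assume (R). If $\kappa>0$, then (i) fails. If $\kappa=0$, Lemma 3.4 produces $G\in K^1$ with $EG=1$ and $EG^-=0$. This is an integrable arbitrage, so (ii) fails. $\square$

**Remark 4.1** For $T=1$, Theorem 4.2 is Theorem 4.1 of Jin, Markowitz and Zhou (2006). If $\xi_t^1\equiv1$, then $\mathcal X(a)=a+K^1$, and scaling shows that (2) is attained either for all $z>a$ or for none. In this case (3) is the monotone quadratic utility problem used by Černý, Ruf and Schweizer (2025).

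Conditions (i) and (ii) can hold together as soon as there are two periods. The next example uses a family of binomial steps with varying odds, a device also used by Biagini and Pınar (2013, Example 2.10).

**Example 4.1** Let $T=n=2$, $\xi^1_t=1$ and $\xi_t^2=1+R_t/2$, with the filtration generated by the returns. Let $R_1$ have a symmetric nondegenerate law on $(-1,1)$, and let
$$P(R_2=\pm1\mid R_1)=\tfrac12(1\pm R_1).$$
There is no arbitrage, because $1/(1+R_1R_2)$ is a strictly positive pricing density. We claim that, for $z>a$,
$$\text{problem (2) has a solution}\iff E\frac1{1-|R_1|}<\infty.\tag{10}$$

By Remark 4.1 we may take $a=0$ and $z=1$. Put $X^*=R_1R_2\in K^1$. Its mean is $ER_1^2\in(0,1)$, so (2) is feasible. The variable $V=1-X^*$ is a bounded, strictly positive pricing density. For every $X\in K^1$,
$$[(X-1)^-]^2\ge V^2-2V(X-X^*),$$
with equality only where $X=X^*$. By Lemma 3.2, $E[V(X-X^*)]=0$. Hence $X^*$ is the unique solution of (3), and (ii) holds.

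If $Z\ge1$ is a pricing density, then $E[ZR_2\mid R_1]=0$. This forces $Z\ge1/(1-|R_1|)$ on the less likely outcome of $R_2$, so $EZ^2\ge\frac12E[1/(1-|R_1|)]$. On the other hand,
$$Z=\frac{1+|R_1|}{1+R_1R_2}\ge1$$
is a pricing density with $EZ^2=E[(1+|R_1|)/(1-|R_1|)]$. Theorem 4.1 now gives (10).

If $R_1$ is uniform on $(-1,1)$, the infimum is $\frac23(z-a)^2$ and is attained for no $z>a$. The expectation in (10) can also be infinite when $R_1$ takes countably many values. So the set of regimes in Theorem 4.2 cannot be allowed to be countably infinite.

## 5 Extensions to General Downside Risk

For an integrable $X$, let $\Phi_X(c)=E(c-X)^+$. Let $\rho$ be a functional on laws with finite mean, with values in $(-\infty,+\infty]$, and write $\rho(X)$ for its value at the law of $X$. We call $\rho$ *risk-averse* if it has two properties:

(a) $\rho(X)\le\rho(\tilde X)$ whenever $EX=E\tilde X$ and $\Phi_X\le\Phi_{\tilde X}$, that is, whenever $X$ precedes $\tilde X$ in convex order;

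(b) $\rho(X)\le\liminf_k\rho(X_k)$ whenever $EX_k=EX$, $X_k\to X$ in law and $E|X_k|\to E|X|$.

Examples are $Ef(X-EX)$ and $Ef(X-b)$, for any convex $f:\mathbb R\to\mathbb R_+$ and $b\in\mathbb R$. These include all lower partial moments of order $p\ge1$. CVaR is another example, and so is the minimum of two risk-averse functionals. Neither convexity nor coercivity of $\rho$ is required. We study
$$\text{minimize }\rho(X)\quad\text{subject to } X\in\mathcal X(a),\ EX=z.\tag{11}$$

The use of the convex order to recover compactness is familiar from risk sharing; see Filipović and Svindland (2008). The splitting in Lemma 5.2 is that of Brezis and Lieb (1983).

**Lemma 5.1** *Let $\rho$ be risk-averse. If $EX=EX_k=z$ for all $k$ and $\Phi_X(c)\le\liminf_k\Phi_{X_k}(c)$ for every $c$, then $\rho(X)\le\liminf_k\rho(X_k)$.*

*Proof.* The functions $\Phi_X$ and $\Phi_{X_k}$ are 1-Lipschitz and dominate $(c-z)^+$. Moreover, $\Phi_X(c)-(c-z)^+\to0$ as $|c|\to\infty$. It follows that
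$$\varepsilon_k:=\sup_c(\Phi_X(c)-\Phi_{X_k}(c))^+\to0.$$
Let $\Psi_k$ be the greatest convex function below $\min(\Phi_X,\Phi_{X_k})$. Then
$$\max\{\Phi_X(c)-\varepsilon_k,\ (c-z)^+\}\le\Psi_k(c)\le\Phi_X(c).$$
The right derivative of $\Psi_k$ is therefore the distribution function of a variable $V_k$, defined on some probability space, with $EV_k=z$ and $\Phi_{V_k}=\Psi_k$. By (a), $\rho(V_k)\le\rho(X_k)$.

The convex functions $\Psi_k$ converge to $\Phi_X$, so their derivatives converge wherever $\Phi_X$ is differentiable. Thus $V_k\to X$ in law. Also $E|V_k|=z+2\Psi_k(0)\to E|X|$. Now apply (b). $\square$

**Lemma 5.2** *Let $\mathcal C$ be a nonempty set of integrable variables with mean $z$. Suppose that every $L^1$-bounded sequence in $\mathcal C$ has a subsequence whose Cesàro means $\bar X_k$ converge almost surely to some $\hat X\in L^1$, and that for this subsequence some $G$ satisfies*
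$$\hat X+G\in\mathcal C,\qquad EG^-\le\liminf_kE(\bar X_k-\hat X)^-.\tag{12}$$
*Then every risk-averse $\rho$ attains its infimum on $\mathcal C$.*

*Proof.* Let $(X_k)$ be a minimizing sequence. If $E|X_k|\to\infty$ along a subsequence, then $\Phi_{X_k}(c)\to\infty$ along it for every $c$. By Lemma 5.1, every element of $\mathcal C$ is then optimal.

Otherwise, the Arzelà–Ascoli theorem lets us assume that $\Phi_{X_k}$ converges pointwise. Pass to the subsequence in the hypothesis, and put $D_k=\bar X_k-\hat X$. The variables $(c-\hat X-D_k)^+-D_k^-$ are dominated by $|c-\hat X|$ and converge almost surely to $(c-\hat X)^+$. Hence
$$\Phi_{\bar X_k}(c)-ED_k^-\to\Phi_{\hat X}(c).$$
Using (12), and then the convexity of $x\mapsto(c-x)^+$, we obtain
$$\Phi_{\hat X+G}(c)\le\Phi_{\hat X}(c)+EG^-\le\liminf_k\Phi_{\bar X_k}(c)\le\lim_k\Phi_{X_k}(c).$$
By Lemma 5.1, $\hat X+G$ is optimal. $\square$

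When $EG=1$, the gain–loss ratio $EG^+/EG^-$ equals $1+1/EG^-$. We therefore say that *the best gain–loss ratio is attained* if either $EG=0$ for all $G\in K^1$, or the problem
$$\text{minimize }EG^-\quad\text{subject to } G\in K^1,\ EG=1\tag{13}$$
has a solution. This is the case, in particular, if there is an integrable arbitrage.

**Theorem 5.1** *In any market of Section 2, with neither (A) nor (R) assumed, the following are equivalent:*

(i) *the best gain–loss ratio is attained;*

(ii) *for every risk-averse $\rho$ and all $a,z\in\mathbb R$, problem (11) has an optimal solution whenever it is feasible.*

*Proof.* Problem (13) is the case $\rho(X)=EX^-$, $a=0$, $z=1$ of (11). It is feasible unless all elements of $K^1$ have mean zero. So (ii) implies (i).

Assume (i). We verify the hypothesis of Lemma 5.2 for the constraint set of (11). Komlós's theorem provides $\bar X_k$ and $\hat X$, and $\hat X\in\mathcal X(a)$ by Lemma 3.1. The differences $D_k=\bar X_k-\hat X$ lie in $K^1$ and have the common mean $\delta=z-E\hat X$.

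If $\delta=0$, take $G=0$. Otherwise let $G^*$ solve (13), and take $G=\delta G^*$. Since $G^*$ also minimizes the $L^1$ norm among elements of $K^1$ with mean one, $E|G|\le E|D_k|$. The means of $G$ and $D_k$ agree, so $EG^-\le ED_k^-$. In both cases (12) holds. $\square$

**Remark 5.1** Condition (i) of Theorem 5.1 is strictly stronger than attainability for semivariance. In Example 4.1, let $R_1$ be uniform on $(-\frac12,\frac12)$, so that (2) is attained for all $z>a$. The pricing density $1/(1+R_1R_2)$ lies strictly between $\frac23$ and $2$. By Lemma 3.2, $EG^+<3EG^-$ for every nonzero $G\in K^1$. But the gain–loss ratio of $1_{\{R_1>1/2-\varepsilon\}}R_2$ tends to $3$ as $\varepsilon\downarrow0$.

For the last theorem, say that *no security is redundant* if, for each $t$ and each regime $s$ of positive probability, $x'\xi_t=0$ almost surely on $\{\theta_{t-1}=s\}$ implies $x=0$.

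**Theorem 5.2** *Assume (R), and let $\rho$ be risk-averse. Then problem (11) has an optimal solution whenever it is feasible. If no security is redundant, the same holds under additional constraints $\pi_t\in C_t(\theta_{t-1})$, where the sets $C_t(s)\subset\mathbb R^n$ are closed and convex.*

*Proof.* If (13) is feasible, Lemma 3.4 applied to a minimizing sequence gives a solution of it. The first assertion thus follows from Theorem 5.1.

For the second, we verify the hypothesis of Lemma 5.2 for the set $\mathcal C$ of integrable terminal wealths with mean $z$ produced by constrained strategies. In the proof of Lemma 3.4 we now have $\chi_t\equiv1$ and $L_t(s)=\{0\}$, and the estimates (5) apply to strategies with any budget. An $L^1$-bounded sequence in $\mathcal C$ therefore comes from $L^1$-bounded strategies.

By Komlós's theorem, the Cesàro means $\bar\pi^k$ of a subsequence of these strategies converge almost surely to an integrable $\pi$. This limit is a strategy with budget $a$ and satisfies the constraints. Its terminal wealth $\hat X=\lim_k\bar X_k$ is integrable by Fatou's lemma.

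Apply the construction of Lemma 3.4 to the zero-budget strategies $y^k=\bar\pi^k-\pi$. It gives a zero-budget strategy $y$ of the form (8), whose terminal wealth $G$ satisfies $EG=z-E\hat X$ and the inequality in (12). It remains to show that $\pi+y$ obeys the constraints.

Let $\{x:w'x\le\beta\}$ be a half-space containing $C_{t+1}(s)$. On $\{\theta_t=s\}$ we have
$$(w'y^k_{t+1})^+\le\beta-w'\pi_{t+1}.$$
The right side is integrable, and the left side tends to zero almost surely. Dominated convergence and (6) give $w'g_{t,\pm}(s)\le0$. Since $U_\pm\ge0$ in (8), it follows that $w'(\pi_{t+1}+y_{t+1})\le\beta$ on $\{\theta_t=s\}$. A closed convex set is the intersection of the closed half-spaces containing it, so $\hat X+G\in\mathcal C$. $\square$

**Remark 5.2** The redundancy condition cannot simply be dropped from the constrained statement, even when $T=1$. Let $\xi^1=\xi^2=1$, and let $\xi^3=1\pm\frac12$ with equal probabilities. Take $a=z=1$ and the closed convex set $C=\{x:x_2>0,\ x_2x_3\ge1\}$. The semivariance is $x_3^2/8$, and its infimum $0$ is not attained. The statement on arbitrary closed constraint sets in Remark 4.1 of Jin, Markowitz and Zhou (2006) thus needs a qualification of this kind.

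In one period, Jin, Markowitz and Zhou (2006, Theorem 5.1) also cover lower partial moments of order $p<1$. That part of their result does not extend to two periods, so the range $p\ge1$ covered by Theorem 5.2 is sharp.

**Example 5.1** Let $0<p<1$ and $T=n=2$. In the first period both securities return $1$, and a uniform variable $U$ on $(0,1)$ is revealed. In the second period they return $1$ and $1+R/2$, where $R$ is independent of $U$, $P(R=1)=\frac23$ and $P(R=-1)=\frac13$. Assumption (R) holds with a single regime.

Take $a=0$ and $z=1$. The terminal wealths with mean $z$ are $X=HR$, where $H$ is a function of $U$ with $EH=3$. Their risk is
$$E[(X-1)^-]^p=E\varphi(H),\qquad \varphi(h)=\tfrac23[(1-h)^+]^p+\tfrac13[(1+h)^+]^p.$$
The function $\varphi$ is strictly decreasing on $(-\infty,-1]$, concave on $[-1,1]$ and strictly increasing on $[1,\infty)$. Since $\varphi(1)<\varphi(-1)$, its only minimizer is $h=1$.

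The positions $H_\varepsilon=1+2\varepsilon^{-1}1_{\{U<\varepsilon\}}$ have mean $3$, and $E\varphi(H_\varepsilon)\to\varphi(1)$ as $\varepsilon\downarrow0$ because $p<1$. Attaining this infimum would require $H\equiv1$, which violates $EH=3$.
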